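# Limit Distributions for Best Entropy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best entropy spectral estimate reproduces the sample autocovariances of $N$ observations up to lag $h$. We study its distribution as $h\to\infty$ for real, mean zero linear processes with a positive spectral density, coefficients satisfying $\sum|j\psi_j|<\infty$, and i.i.d. innovations with four moments. Estimates are centred at their counterparts computed from the exact autocovariances. For the Burg entropy, which yields the Yule–Walker autoregressive estimate, we prove that the classical normal limit law holds at any fixed frequency if and only if $h/N\to0$. Berk's theorem requires $h^3/N\to0$. For the Fisher information, the Boltzmann–Shannon entropy and other smooth entropies we obtain the same law, with a uniform expansion of the error, when $h\log^8h/N\to0$.

*AMS subject classification:* 62M15, 42C05, 60F05

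*Keywords and phrases:* Spectral density estimation, maximum entropy, long autoregressions, asymptotic normality

## 1 Introduction

Finitely many Fourier coefficients do not determine a density, and the maximum entropy method resolves the ambiguity by optimizing an integral functional. In time series analysis the coefficients are themselves estimated. One then needs the distribution of the resulting estimate, and one needs to know how many coefficients may be used.

Throughout, $X_1,\dots,X_N$ are observations of a real process
$$X_n=\sum_{j\in\mathbb Z}\psi_jZ_{n-j},\qquad \sum_j|j\psi_j|<\infty,\qquad f(t):=\Big|\sum_j\psi_je^{ijt}\Big|^2>0\ \text{ for all }t,\tag{1.1}$$
where the $Z_j$ are i.i.d. with $EZ_j=0$, $EZ_j^2=1$ and $EZ_j^4<\infty$. Integrals without limits, norms and convolutions refer to $dt/2\pi$ on $[-\pi,\pi]$. The sample autocovariances are the Fourier coefficients of the periodogram:
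$$\hat\gamma(k)=\frac1N\sum_{n=1}^{N-|k|}X_nX_{n+|k|}=\int e^{ikt}I,\qquad I(t)=\frac1N\Big|\sum_{n=1}^NX_ne^{int}\Big|^2 .$$
The best entropy estimate $x_h$ of $f$ solves
$$(P_h)\qquad \text{minimize }\int\phi(x,x')\quad\text{subject to }x\ge0,\quad\int e^{ikt}x=\hat\gamma(k)\ \text{ for }|k|\le h .$$

We admit two kinds of integrand. The first is any convex $\phi(x)$ on $[0,\infty)$, possibly infinite at $0$, which is $C^3$ with $\phi''>0$ on $(0,\infty)$. Examples are the *Burg entropy* $-\log x$ and the *Boltzmann–Shannon entropy* $x\log x$. The second is the *Fisher information* $x'^2/x$, for absolutely continuous $x$. We write $\bar x_h$ for the solution with exact data $\int e^{ikt}f$, and put
$$\delta=\sqrt{h/N}.$$

Noll [12] singled out the asymptotic distribution of $x_h$ and its uniform error as main questions about these programs. For the Fisher information he proved a weak consistency type result with $h$ fixed.

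More is known for the Burg entropy, where $x_h$ is the spectral density of the autoregression of order $h$ fitted by the Yule–Walker equations. Berk [4], who used the least squares fit, proved asymptotic normality under $h^3/N\to0$ and a condition on the bias. Later work on consistency and rates includes [8, 9, 19]. The normal limit theorems known to us all keep $h$ below $N^{1/2}$. Sun and Kaplan [16] study test statistics at frequency zero in a different regime, with $h$ proportional to $N$.

The barrier $N^{1/2}$ has a simple source. The error has size $\delta$ in $L_2$, and the usual passage to the supremum norm, as in [3, 6], costs a factor $h^{1/2}$. Linear lag window estimates, on the other hand, need only $h/N\to0$.

Our main result closes this gap. Assume (1.1), let $h\to\infty$, and fix $\lambda\in[0,\pi]$. For the Burg entropy,
$$\sqrt{\frac Nh}\;\frac{x_h(\lambda)-\bar x_h(\lambda)}{f(\lambda)}\ \xrightarrow{\ d\ }\ \begin{cases}\mathcal N(0,2),&0<\lambda<\pi,\\ \mathcal N(0,4),&\lambda=0,\pi,\end{cases}\tag{1.2}$$
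holds **if and only if $h/N\to0$** (Theorem 4.7).

For every admitted entropy, including the Fisher information, we prove (1.2) under $h\log^8h/N\to0$. In that range
$$\Big\|x_h-\bar x_h-S_h(I-f)\Big\|_\infty=o_P(\delta),\tag{1.3}$$
where $S_h$ is the $h$th Fourier partial sum (Theorem 4.2). So the leading random error does not depend on the entropy.

The expansion (1.3) comes from a contraction argument. That argument fails when $h/N\to0$ slowly, since the noise is then no longer uniformly small. Moreover, $x_h(\lambda)$ is a nonlocal function of the data, and it can behave badly even for continuous positive data [1].

We therefore factor the Burg estimate into a local term and a term governed by the value of a Blaschke product. We bound the latter by the gain from a few additional lags in a family of extremal problems. To show that this gain is small at *every* order, we dilate the frequency axis, which trades additional lags for a shorter sample. The connection between such Blaschke products, local entropies and pointwise asymptotics of orthogonal polynomials comes from Khrushchev [10] and Bessonov and Denisov [5], who consider a fixed measure.

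Section 2 collects the optimality conditions. Section 3 contains the deterministic estimates, and Section 4 the limit theorems.

## 2 Duality

Let $\mathcal T_h$ denote the trigonometric polynomials of degree at most $h$. Let $F_m\in\mathcal T_m$ be the Jackson kernel, which is even and nonnegative with $\int F_m=1$ and $\int t^2F_m\le Cm^{-2}$. The kernel $\Gamma(t)=-\int_{|t|}^\pi(s-|t|)F_h(s)\,ds$ satisfies
$$(\Gamma*v)''=v-F_h*v,\qquad\|\Gamma\|_1\le Ch^{-2},\qquad\|\Gamma'\|_1\le Ch^{-1}.\tag{2.1}$$
Put $\Phi(x)=\phi'(x)$ for entropies of the first kind. For the Fisher information put $\Phi(x)=u+\frac12\Gamma*(u')^2$, where $u=\log x$. We need only the easy half of the duality theory in [6, 7].

**Lemma 2.1** *Let $x$ be feasible, even, strictly positive and of class $C^1_{\rm per}$. If $\Phi(x)\in\mathcal T_h$, then $x$ is the unique solution of the program.*

**Proof.** Let $\tilde x$ be feasible. In the first case, integrate $\phi(\tilde x)\ge\phi(x)+\phi'(x)(\tilde x-x)$, which is strict where $\tilde x\ne x$.

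In the Fisher case, (2.1) gives $2u''+u'^2\in\mathcal T_h$. Since $u'(\pm\pi)=0$,
$$\int\frac{\tilde x'^2}{\tilde x}\ge\int(2u'\tilde x'-u'^2\tilde x)=-\int(2u''+u'^2)\tilde x .$$
The right side is the same for all feasible $\tilde x$. Equality holds exactly when $\tilde x'=u'\tilde x$, that is, when $\tilde x=x$. □

The Burg program has an explicit solution. Let $w$ be an integrable weight, positive almost everywhere, and let $\|p\|_w^2=\int|p(e^{it})|^2w$. Let $\varphi_k$ be the orthonormal polynomials, $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$, and $b_k=\varphi_k/\varphi_k^*$. The following facts are in [15, Chapters 1, 2].

The polynomial $\varphi_k^*$ has no zeros in the closed unit disc, and $b_k$ is a Blaschke product of degree $k$. The function $b_{k+1}$ is obtained from $zb_k$ by applying an automorphism of the disc. The space $\mathcal P_k$ of polynomials of degree less than $k$ has reproducing kernel
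$$K_k(\zeta,z)=\sum_{j<k}\varphi_j(\zeta)\overline{\varphi_j(z)}=\varphi_k^*(\zeta)\overline{\varphi_k^*(z)}\;\frac{1-b_k(\zeta)\overline{b_k(z)}}{1-\zeta\bar z}.\tag{2.2}$$
Writing $K_k(z)=K_k(z,z)$, we have
$$\Lambda_k(z):=\min\{\|p\|_w^2:p\in\mathcal P_k,\ p(z)=1\}=1/K_k(z).\tag{2.3}$$
Finally, $|\varphi_h(e^{it})|^{-2}$ and $w$ have the same Fourier coefficients up to order $h$. By Lemma 2.1, the choice $w=I$ gives the Burg estimate $x_h=|\varphi_h|^{-2}$.

**Notation**

We write $P[v]$ for the Poisson integral of $v$, and $\Pi_k$ for the projection onto $\mathcal P_k$ in unweighted $L_2$. For a random variable $Y$ let $[Y]_q=(E|Y|^q)^{1/q}$. Positive constants $c,C$ may depend on the process and the entropy, but not on $N$ or $h$. For $|z|<1$ and $1\le m<h$ put
$$Q_m(z)=\log\frac{K_{h+m}(z)}{K_{h-m}(z)},\qquad \Delta_k(z)=\frac{(1-|z|^2)\,|b_k'(z)|}{1-|b_k(z)|^2}\quad(k\ge1).$$

## 3 Deterministic Estimates

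We first linearize the program with only logarithmic losses.

**Proposition 3.1** *Let $f\in C^1_{\rm per}$ be even and positive, let $h\ge2$, and let $\eta\in\mathcal T_h$ be real and even. Put $m=\lceil h^{1/4}\rceil$ and*
$$\sigma=\sum_{h-m<|j|\le h}|\hat\eta(j)|,\qquad s=\|\eta\|_\infty+(\sigma+h^{-1/4})\log h .$$
*If $s\log h\le c$, then the programs with the moments of $f$ and of $f+\eta$ have unique solutions $\bar x_h$ and $x$, and*
$$\|\bar x_h-f\|_\infty\le\frac{C\log h}h,\qquad\|x-\bar x_h-\eta\|_\infty\le C\,(s\|\eta\|_\infty+\sigma)\log h .$$

**Proof.** We work with real even $C^1_{\rm per}$ functions and the submultiplicative norm $\|v\|_*=\|v\|_\infty+h^{-1}\|v'\|_\infty$. On $\mathcal T_h$, Bernstein's inequality gives $\|v\|_*\le2\|v\|_\infty$.

Put $\omega=1/\phi''(f)$ and $\Phi_0=\phi'(f)$, or $\omega=f$ and $\Phi_0=\log f$ in the Fisher case. Define $\mathcal R$ by
$$\Phi(f+e)=\Phi_0+e/\omega+\mathcal R(e).$$
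Then $\|\mathcal R(0)\|_*\le Ch^{-2}$. On a ball $\|e\|_*\le\tau$ with $1/h\le\tau\le\frac12\min f$, the map $\mathcal R$ has Lipschitz constant $C\tau$. For the term $\phi'(f+e)$ this follows from $\|\phi''(f+e)-\phi''(f)\|_*\le C\tau$, and $\log(f+e)$ is a special case. For the additional Fisher term use (2.1), together with $\|u_i'\|_\infty\le Ch\tau$ and $\|u_1'-u_2'\|_\infty\le Ch\|e_1-e_2\|_*$, where $u_i=\log(f+e_i)$.

Let $p$ be the projection of $v$ onto $\mathcal T_h$ in $L_2(\omega)$, and set $Lv=\omega(v-p)$. Then $S_hL=0$, and $L$ vanishes on $\mathcal T_h$. We have
$$\omega p=S_h(\omega v)+\big(\omega S_hp-S_h(\omega p)\big).$$
Since $\omega$ is Lipschitz, the commutator has a bounded kernel. Also $\|p\|_2\le C\|v\|_2$. Hence $\|p\|_\infty\le C\|v\|_\infty\log h$, and $\|Lv\|_*\le C\|v\|_*\log h$.

Consider the equation
$$e=\eta-L(\eta/\omega)-L\Phi_0-L\mathcal R(e).\tag{3.1}$$
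It implies $S_he=\eta$ and $\Phi(f+e)\in\mathcal T_h$, so a small solution gives the optimum by Lemma 2.1. Subtracting the elements $F_h*\Phi_0$ and $(F_m*\omega^{-1})S_{h-m}\eta$ of $\mathcal T_h$ before applying $L$, we find
$$\|L\Phi_0\|_*\le\frac{C\log h}h,\qquad\|L(\eta/\omega)\|_*\le C\,(\|\eta\|_\infty/m+\sigma)\log h.$$
Thus the right side of (3.1) maps a ball of radius $Cs$ into itself, with Lipschitz constant $Cs\log h\le\frac12$. The same holds with $\eta$ replaced by $0$. The two fixed points $e$ and $\bar e$ satisfy $\|\bar e\|_*\le Ch^{-1}\log h$ and
$$\|e-\bar e-\eta\|_*\le2\|L(\eta/\omega)\|_*+Cs\|\eta\|_\infty\log h .$$
This proves both estimates. □

The next two lemmas hold for an arbitrary weight and need no smallness assumption.

**Lemma 3.2** *Let $z=re^{i\lambda}$ with $0\le r<1$, and let $1\le m<h$. Then*
$$|\varphi_h(e^{i\lambda})|^{-2}=\frac{(1-r^2)K_h(z)}{(1-r)^2|K_h(e^{i\lambda},z)|^2}\,e^{2\vartheta},\qquad|\vartheta|\le\operatorname{artanh}|b_h(0)|+\int_0^r\frac{\Delta_h(se^{i\lambda})}{1-s^2}\,ds,\tag{3.2}$$
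*and*
$$\Delta_h(z)^2\le\min\{1,\ r^m+2Q_m(z)\},\qquad|b_h(0)|^2\le Q_m(0).\tag{3.3}$$

**Proof.** By (2.2), $e^{2\vartheta}=|1-b_h(e^{i\lambda})\overline{b_h(z)}|^2/(1-|b_h(z)|^2)$. Hence $|\vartheta|\le\operatorname{artanh}|b_h(z)|$, and integration along the radius gives (3.2).

The Schwarz–Pick lemma gives $\Delta_k\le1$. With all functions evaluated at $z$, put
$$\epsilon_k=1-\frac{K_k}{K_{k+1}}=\frac{(1-r^2)|b_k|^2}{1-r^2|b_k|^2},\qquad\tau_k=r(1-\epsilon_k).$$
Automorphisms preserve the hyperbolic derivative, so
$$\Delta_{k+1}=\frac{(1-r^2)|b_k+zb_k'|}{1-r^2|b_k|^2}\le\sqrt{\epsilon_k(1-r\tau_k)}+\tau_k\Delta_k .$$
Now $1-r\tau_k\le1-\tau_k^2\le2(1-\tau_k)$. The Cauchy–Schwarz inequality therefore gives
$$\Delta_{k+1}^2\le2\epsilon_k+\tau_k\Delta_k^2\le2\epsilon_k+r\Delta_k^2 .$$
Iterate from $k=h-m$ and use $\epsilon_k\le\log(K_{k+1}/K_k)$. For the last claim, note that $|b_h(0)|^2$ is the value of $\epsilon_h$ at $z=0$. □

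**Lemma 3.3** *If $2m<h$ and $m(1-r^2)\ge1$, then $Q_m(z)\le2P[Q_{2m}(re^{i\,\cdot})](z/r)$ for $|z|<r$.*

**Proof.** For $h+m\le n<h+2m$, formula (2.2) shows that
$$U_n:=\log\frac{K_n}{K_{h-m}}-\log(1-|b_n|^2)=\log\Big|\frac{\varphi_n^*}{\varphi_{h-m}^*}\Big|^2-\log(1-|b_{h-m}|^2).$$
So $U_n$ is a subharmonic majorant of $Q_m$. On the circle of radius $r$,
$$\frac{K_{n+1}}{K_n}=1+(1-r^2)\frac{|b_n|^2}{1-|b_n|^2}\ge(1-|b_n|^2)^{-(1-r^2)} .$$
The mean of the $m$ functions $U_n$ is therefore at most $2Q_{2m}$ on that circle. □

## 4 Stochastic Convergence Results

We begin by truncating $Z_1,\dots,Z_N$. Let $M=N^{1/4}$ and $\pi_N=M^{-2}E[Z^2;|Z|>M]$, so that $N\pi_N\to0$. If $\pi_N>0$, let $A$ be the union of $\{|Z|>M\}$ and an independent event of probability $\pi_N$. Then $\mathbb P(A)\le2\pi_N$ and $E[Z^2|A]\le M^2+1$. On $A$, replace $Z$ by a variable with values $\pm E[Z^2|A]^{1/2}$ and mean $E[Z|A]$.

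This preserves mean and variance, does not increase the fourth moment, and gives $|Z|\le2M$. With probability tending to one, none of the $N$ variables changes. Using the truncated variables, define
$$J(z)=N^{-1/2}\sum_{n=1}^NZ_nz^n,\qquad w(t)=f(t)|J(e^{it})|^2 .$$

**Lemma 4.1** *For $q\ge4$ and nonrandom $G\in L_2$,*
$$[J(e^{it})]_q\le Cq,\qquad\Big[\int G\,(w-f)\Big]_q\le Cq^{3/2}N^{-1/2}\|G\|_2 .\tag{4.1}$$
*Moreover,*
$$\|I-w\|_4=O_P(N^{-1/2}),\qquad\|I-w\|_\infty=o_P(N^{-2/5}).\tag{4.2}$$

**Proof.** For independent centred $Y_j$ in a Hilbert space, [13, Theorem 4.1] states that
$$\Big[\sum Y_j\Big]_q\le C\sqrt q\,\Big(\sum E|Y_j|^2\Big)^{1/2}+Cq\,\big[\max|Y_j|\big]_q.\tag{4.3}$$
This gives the first bound.

The integral in (4.1) equals $N^{-1}\sum_{i,j}c_{i-j}(Z_iZ_j-EZ_iZ_j)$ with $\sum|c_l|^2\le C\|G\|_2^2$. We may assume $\sum|c_l|^2\le1$. By (4.3), the diagonal part of the sum has norm at most $Cq\sqrt N$. By decoupling [18, Theorem 6.1.1], the rest has norm at most $C[\sum_jZ_j'U_j]_q$, where $U_j=\sum_{i\ne j}c_{i-j}Z_i$ and $Z'$ is an independent copy of $Z$. From (4.3) and the Marcinkiewicz–Zygmund inequality,
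$$\Big[\Big(\sum|U_j|^2\Big)^{1/2}\Big]_q\le C(\sqrt{qN}+qM),\qquad[\max|U_j|]_q\le CN^{1/q}\sqrt q\,[Z]_q\le C\sqrt q\,M .$$
A conditional application of (4.3) now bounds $[\sum Z_j'U_j]_q$ by $Cq^{3/2}\sqrt N$.

Before truncation, $N^{-1/2}\sum X_ne^{int}-J(e^{it})\sum\psi_je^{ijt}$ has expected supremum at most $2N^{-1/2}\sum|j\psi_j|$. Hence $\|\sqrt I-\sqrt w\|_\infty=O_P(N^{-1/2})$. Since $\|J\|_q=O_P(1)$ and $\|J\|_\infty\le CN^{1/q}\|J\|_q$ for each fixed $q$, (4.2) follows. □

We shall use the classical limit theorem for the truncated periodogram [2, Theorem 9.4.1]. Under (1.1), if $h\to\infty$ and $h/N\to0$, then (1.2) holds with $S_hI-ES_hI$ in place of $x_h-\bar x_h$. Since $ES_hI-S_hf=O(1/N)$, it also holds with $S_h(I-f)$.

**Theorem 4.2** *Assume (1.1), $h\to\infty$ and $h\log^8h/N\to0$. For every admitted entropy, $(P_h)$ has a unique solution with probability tending to one, and*
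$$\|x_h-\bar x_h-S_h(I-f)\|_\infty=O_P(\delta^2\log^4h+\delta h^{-1/5}).$$
*In particular, (1.2) and (1.3) hold.*

**Proof.** Let $\eta=S_h(I-f)$. Apply (4.1) with $q=\log h$ to the Dirichlet kernel, and use $\|v\|_\infty\le Ch^{1/q}\|v\|_q$ on $\mathcal T_h$. This gives $\|S_h(w-f)\|_\infty=O_P(\delta\log^{3/2}h)$. By (4.2) and Hölder's inequality,
$$\|S_h(I-w)\|_\infty=O_P(\delta h^{-1/4}).\tag{4.4}$$
Lemma 4.1 also gives $\sigma=O_P(\delta h^{-1/4})$. Now apply Proposition 3.1. □

It remains to treat the Burg entropy at the largest orders. Until Theorem 4.7 we assume that $N$ is large and
$$N/\log^9N\le h=o(N).\tag{4.5}$$
Negative powers of $N$ are then negligible against every power of $\delta$. Unless stated otherwise, $K_k$, $\Lambda_k$ and $Q_m$ refer to the weight $w$. For $R\ge1$ we write
$$y=R/h,\qquad r=e^{-y},\qquad z=re^{i\lambda},\qquad m=\lceil hR^{-1/2}\rceil .\tag{4.6}$$

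The weight $w$ is not bounded below. We measure its degeneracy by
$$\nu(t)=\exp P[\log^-|J|^2](\rho e^{it}),\qquad\rho=e^{-1/N},$$
where $\log^-x=\max(0,-\log x)$. Multiplying a polynomial $p$ by the outer function of modulus $\min(1,|J|)$ shows that
$$\int|p(\rho e^{it})|^2/\nu(t)\le C\|p\|_w^2 .\tag{4.7}$$
By Harnack's inequality,
$$\nu(s)\ge\nu(t)^{1/3}\quad\text{for }|s-t|\le1/N.\tag{4.8}$$

**Lemma 4.3** *Let $\Omega=\{\max\nu\le N^{1/10}\}$. For every $q$ we have $\mathbb P(\Omega^c)\le C_qN^{-q}$ and $E[\nu(t)^q;\Omega]\le C_q$. For every random function $G$,*
$$E\Big[\sup_{0\ne p\in\mathcal P_N}\frac{|\int p\,\overline G|^2}{\|p\|_w^2};\Omega\Big]\le C\int[G(t)]_4^2 .\tag{4.9}$$

**Proof.** Fix an even $d$ and distinct $s_1,\dots,s_d\in[1,2]$, and put $z_l=e^{-s_l/N+it}$. Jensen's inequality and the subharmonicity of $\log|J|$ give
$$P[\log^-|J|^2](z_l)\le\log\big(1+P[|J|^2](z_l)\big)-\log|J(z_l)|^2 .$$
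Harnack's inequality then yields
$$\nu(t)^{1/3}\le\frac{1+3P[|J|^2](\rho e^{it})}{\max_l|J(z_l)|^2}.$$
All moments of the numerator are bounded, by (4.1).

Let $Y=(J(z_l))_l$. The covariance matrices of $\operatorname{Re}Y$ and $\operatorname{Im}Y$ add up to a matrix which is independent of $t$ and tends to the Gram matrix of the functions $e^{-s_lx}$ on $[0,1]$. So one of them has $d/2$ eigenvalues at least $c_d$. The corresponding projection $Y'\in\mathbb R^{d/2}$ has the form $\sum v_nZ_n$ with $|v_n|\le C_dN^{-1/2}$. Hence $|Ee^{i\xi\cdot Y'}|\le e^{-c_d|\xi|^2}$ for $|\xi|\le c_d\sqrt N$. Esseen's inequality [17, Lemma 7.17] gives, for $\epsilon\ge N^{-1/4}$,
$$\mathbb P(|Y'|\le\epsilon)\le C_d\,\epsilon^{d/2}\int_{|\xi|\le1/\epsilon}|Ee^{i\xi\cdot Y'}|\,d\xi\le C_d\,\epsilon^{d/2}.$$
As $d$ is arbitrary, $\mathbb P(\nu(t)>x)\le C_qx^{-q}$ for $1\le x\le N$. Together with (4.8) and a union bound over a grid, this proves the first two claims.

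Choose a kernel $W$ with $\|W\|_1\le C$ and $\hat W(j)=\rho^{-j}$ for $0\le j<N$. One may take for $\hat W(j)$ a fixed smooth, compactly supported function of $j/N$. Then $\int p\overline G=\int p(\rho e^{it})\overline{W*G}$. By (4.7), the supremum in (4.9) is at most $C\int|W*G|^2\nu$. The inequalities of Cauchy–Schwarz, Minkowski and Young finish the proof. □

Take $\sum_{j<k}\bar\zeta^je^{ijt}$ as $G$ in (4.9), and its normalization as a test polynomial in (2.3). For $k\le N$ and $|\zeta|\le1$ we obtain
$$E[K_k(\zeta);\Omega]\le C\sum_{j<k}|\zeta|^{2j},\qquad E\Lambda_k(\zeta)\le C\Big(\sum_{j<k}|\zeta|^{2j}\Big)^{-1}.\tag{4.10}$$

We can now expand the local factor in (3.2).

**Lemma 4.4** *Let $f(\lambda)=1$, and use the notation (4.6).*

*(a) If $\delta^{-1}\le R\le\delta^{-80}$, then $E[Q_m(z)^{1/2};\Omega]\le C(\delta R^{-1/4}+\delta^2)$.*

*(b) If $R=\delta^{-1}$, then*
$$(1-r^2)K_h(z)=1+O_P(\delta^{3/2}),\qquad(1-r)K_h(e^{i\lambda},z)=1-\Pi_h(w-f)(\lambda)+O_P(\delta^{3/2}).$$

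**Proof.** Let $g_z(t)=(1-\bar ze^{it})^{-1}$. Then $\|g_z\|_2^2\le C/y$ and $|t-\lambda|\,|g_z(t)|\le C$, with distance measured on the circle. For $h/2\le k\le2h$ put
$$u_k=\Pi_kg_z,\qquad v_k=-\Pi_k\big((w-1)g_z\big),\qquad e_k=K_k(\cdot,z)-u_k-v_k .$$
Note that $|u_k-g_z|=r^k|g_z|\le C\delta^2|g_z|$.

Split $w-1=(w-f)+(f-1)$, and let $D$ be the kernel of $\Pi_k$. Since $(f-1)g_z$ is bounded, (4.1) gives
$$[v_k(t)]_8\le CN^{-1/2}\big(|D|^2*|g_z|^2\big)^{1/2}(t)+C\log N\le C\delta|g_z(t)|+C\log N.\tag{4.11}$$
The last step holds because $|D|^2/k$ is dominated by a multiple of the Poisson kernel of width $1/k\le y$, while $|g_z|^2$ is proportional to one of width $y$.

Let $V$ be the de la Vallée Poussin kernel reproducing $\mathcal T_{2h}$, and put $w_1=V*(w-1)$. By (4.1), $[w_1(t)]_8\le C(\delta+|t-\lambda|)$. For $p\in\mathcal P_k$ the reproducing property gives
$$\int p\,\overline{e_k}\,w=-\int p\,\overline G,\qquad G=(w-1)(u_k-g_z)+w_1v_k .$$
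Here $[G(t)]_4\le C\delta^2|g_z(t)|+C\log N$. So (4.9) and (4.5) yield
$$E\big[\|e_k\|_w^2;\Omega\big]\le C\delta^4/y.\tag{4.12}$$

(a) The first inequality in (4.11) also applies to $v_{h+m}-v_{h-m}$, with a kernel satisfying $\|D\|_2^2=2m$. Every random $v$ satisfies $E\|v\|_w^2\le C\int[v(t)]_4^2$. Furthermore,
$$K_{h+m}(z)-K_{h-m}(z)=\|K_{h+m}(\cdot,z)-K_{h-m}(\cdot,z)\|_w^2 .$$
Hence this difference has expectation at most $C(m/N+\delta^4)/y$ on $\Omega$. Now use $Q_m\le(K_{h+m}-K_{h-m})\Lambda_{h-m}$, the Cauchy–Schwarz inequality and (4.10).

(b) We have $|e_h(\zeta)|\le\|e_h\|_wK_h(\zeta)^{1/2}$. By (4.10) and (4.12), $y\,e_h(z)=O_P(\delta^2)$ and $y\,e_h(e^{i\lambda})=O_P(\delta^2R^{1/2})=O_P(\delta^{3/2})$.

The term $f-1$ contributes $O(\log N)$ to $v_h$ at both points, which is negligible after multiplication by $y$. The term $w-f$ contributes $-\int(w-f)g_z\overline{u_h}$ to $v_h(z)$, and $y\|g_z\overline{u_h}\|_2\le Cy^{-1/2}$. Its contribution to $(1-r)v_h(e^{i\lambda})$ differs from $-\Pi_h(w-f)(\lambda)$ by the integral of $w-f$ against
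$$D(\lambda-t)\big(1-(1-r)g_z(t)\big)=r\,D(\lambda-t)\,(1-e^{i(t-\lambda)})\,g_z(t),$$
a function of modulus at most $2|g_z|$. By (4.1), both resulting errors are $O_P((Ny)^{-1/2})=O_P(\delta^{3/2})$. □

The term $\delta^2$ in (a) cannot be summed over the roughly $\log N$ scales in (3.2). We need a bound that decays in $R$. As preparation, we construct a multiplier which suppresses the rare places where $w$ degenerates.

**Lemma 4.5** *Let $1\le m\le N$ and $\kappa=m/N$. On $\Omega$ there is a random polynomial $\chi$ of degree at most $m$, with $|\chi|\le1$ on the unit disc, such that*
$$\|\chi p\|_2^2\le C\kappa^{-1/4}\|p\|_w^2\quad(p\in\mathcal P_N),\qquad E\big[1-|\chi(\zeta)|;\Omega\big]\le C\kappa\quad(|\zeta|\le1).$$

**Proof.** Let $H$ be analytic with $\operatorname{Re}H(\zeta)=\kappa P[\nu^{24}](e^{-1/m}\zeta)$ and $H(0)$ real. Put $\chi=F_m*e^{-H}$. By (4.8),
$$\operatorname{Re}H(\rho e^{is})\ge\frac{c\,\kappa^2\nu(t)^8}{1+m^2|s-t|^2}.$$
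Using $e^{-x}\le1/x$, we get $|\chi(\rho e^{it})|\le\min\{1,C\kappa^{-2}\nu(t)^{-8}\}$. Hence $|\chi(\rho e^{it})|^2\le C\kappa^{-1/4}/\nu(t)$. Since $\chi p$ has degree below $2N$, the first claim follows from (4.7).

For every $\zeta$ we have $E[\operatorname{Re}H(\zeta);\Omega]\le C\kappa$. The Schwarz–Pick lemma gives $|H'|\le Cm\operatorname{Re}H$ on the closed disc. The second claim now follows from
$$1-|\chi(\zeta)|\le\operatorname{Re}H(\zeta)+\int F_m(t)\,|H(\zeta e^{-it})-H(\zeta)|$$
and $\int|t|F_m\le C/m$. □

**Proposition 4.6** *Let $\delta^{-4}\le R\le N^{1/40}$, and suppose that $\sin\lambda=0$ or $|\sin\lambda|\ge R^6/N$. With the notation (4.6), and uniformly in such $\lambda$,*
$$E\min\{Q_m(z),1\}\le CR^{-1/20}.$$

**Proof.** Put $\theta=m/h$, $N'=\lfloor(1-4\theta)N\rfloor$ and $a=N'/N$. Write $J=\sqrt a\,J_1+J_2$, where $J_1(\zeta)=N'^{-1/2}\sum_{n\le N'}Z_n\zeta^n$. Then $E|J_2(e^{it})|^2\le5\theta$.

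*Step 1: a coupling.* We construct a copy $\tilde J$ of $J$, independent of $J_2$, such that
$$E\big|J_1(e^{i(\lambda+t)})-\tilde J(e^{i(\lambda+at)})\big|^2\le C\,(R^{-4}+N^2t^2R^{-8}).\tag{4.13}$$
Let $B=\lceil R^4\rceil$. Cut $\{1,\dots,N'\}$ at the multiples of $N'/B$ and $\{1,\dots,N\}$ at the multiples of $N/B$. Summing over the $l$th blocks, put
$$Y_l=(B/N')^{1/2}\sum Z_ne^{in\lambda},\qquad\tilde Y_l=(B/N)^{1/2}\sum\tilde Z_ne^{in\lambda}.$$
If $\sin\lambda=0$, both are real with variance $1+O(B/N)$. Otherwise both have covariance $\frac12\mathrm{Id}+O(R^{-2})$ as vectors in $\mathbb R^2$.

We use Yurinskii's coupling [14, Section 10.4]. Consider a sum of independent centred planar vectors whose third absolute moments add up to at most $\mu$. It can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $C\mu\epsilon^{-3}(1+|\log(\mu\epsilon^{-3})|)$.

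Take $\mu=C(B/N)^{1/2}$ and $\epsilon=\mu^{1/7}$. As fourth moments are bounded, the mean square distance is at most $C\mu^{1/4}\le CR^{-4}$. So the $l$th blocks can be coupled with $E|Y_l-\tilde Y_l|^2\le CR^{-4}$. We do this independently for each $l$, and independently of $Z_{N'+1},\dots,Z_N$.

Up to mean square errors $CN^2t^2/B^2$, the two terms in (4.13) equal $B^{-1/2}\sum_lY_le^{ilN't/B}$ and $B^{-1/2}\sum_l\tilde Y_le^{ilN't/B}$. This proves (4.13).

*Step 2: dilation.* A tilde marks objects built from $\tilde J$. We work on $\tilde\Omega$, whose complement has negligible probability. Let $\tilde\Lambda=\tilde\Lambda_{h+m}(z)$. Let $p$ be the corresponding minimizer in (2.3), multiplied by the polynomial $\tilde\chi$ of Lemma 4.5. Here $\kappa=\theta\delta^2\ge\theta^2/2$, so
$$p\in\mathcal P_{h+2m},\qquad p(z)=\tilde\chi(z),\qquad\|p\|_{\tilde w}^2\le\tilde\Lambda,\qquad\|p\|_2^2\le C\theta^{-1/2}\tilde\Lambda.\tag{4.14}$$

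Let $\beta$ be the characteristic function of a smooth probability density with compact support in $(0,1)$. Put $\ell=\theta/y$, so that $N/R^2\le\ell\le m$, and define
$$q(t)=p(e^{i(\lambda+at)})\,\beta(\ell t).$$
Since $a(h+2m)+\ell\le h-m$, the spectrum of $q$ lies in $(0,h-m)$. By Poisson summation,
$$\sum_{j\in\mathbb Z}q(t+2\pi j)=p_1(e^{i(\lambda+t)})\quad\text{for some }p_1\in\mathcal P_{h-m}.$$
For $t\in[-\pi,\pi]$ and for $t=iy$, the terms with $j\ne0$ add up to $O(N^{-5}\|p\|_2)$. They are negligible below.

To estimate $\|p_1\|_w$, write
$$\sqrt{f(\lambda+t)}\,J(e^{i(\lambda+t)})=\sqrt{af(\lambda+at)}\,\tilde J(e^{i(\lambda+at)})+\sqrt{f(\lambda+t)}\,J_2(e^{i(\lambda+t)})+e(t),$$
and multiply each of the three terms by $q$.

- The first product has squared $L_2$ norm at most $\tilde\Lambda$, by a change of variable.
- Given $\tilde J$, the second has expected squared norm at most $C\theta\|p\|_2^2\le C\theta^{1/2}\tilde\Lambda$, by independence.
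- Since $\|p\|_\infty^2\le N\|p\|_2^2$, the third has squared norm at most $C\theta^{-1/2}\tilde\Lambda\,N\int|\beta(\ell t)e(t)|^2$.

As $\sqrt f$ is Lipschitz, $E|e(t)|^2$ obeys the bound in (4.13). Therefore
$$E\,N\int|\beta(\ell t)e(t)|^2\le C\big((N/\ell)R^{-4}+(N/\ell)^3R^{-8}\big)\le CR^{-2}\le C\theta .$$
Altogether,
$$E\big[(\|p_1\|_w\tilde\Lambda^{-1/2}-1)_+;\tilde\Omega\big]\le C\theta^{1/4}.\tag{4.15}$$

To estimate $p_1(z)$, note that $\beta(i\ell y)\ge e^{-\theta}$. The Cauchy–Schwarz inequality for the coefficients of $p$ gives
$$|p(e^{i\lambda-ay})-p(z)|\le C\theta y^{-1/2}\|p\|_2\le C\theta^{3/4}(\tilde\Lambda/y)^{1/2}.$$
With Lemma 4.5 and (4.10) we obtain
$$E\big[(1-|p_1(z)|)_+;\tilde\Omega\big]\le C\theta^{3/4}.\tag{4.16}$$
By (2.3), (4.15), (4.16) and Markov's inequality,
$$\Lambda_{h-m}(z)\le\exp(C\theta^{1/8})\,\tilde\Lambda\tag{4.17}$$
outside an event of probability $C\theta^{1/8}$.

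*Step 3: monotonicity.* Put $A_\pm=\log(\Lambda_{h\pm m}(z)/y)$. Then $A_+\le A_-$ and $Q_m(z)=A_--A_+$. Let $T$ be truncation to $[-U,U]$, where $U=\log(1/\theta)$. Since $\tilde\Lambda$ has the law of $\Lambda_{h+m}(z)$, (4.17) gives
$$E\big(T(A_-)-T(A_+)\big)\le C\theta^{1/8}U .$$
The integrand is nonnegative. By (4.10), it equals $Q_m(z)$ outside an event of probability $C\theta$. As $\theta\le2R^{-1/2}$, the claim follows. □

**Theorem 4.7** *Assume (1.1), let $x_h$ be the Burg entropy estimate, let $h\to\infty$, and fix $\lambda\in[0,\pi]$. If $h/N\to0$, then*
$$x_h(\lambda)-\bar x_h(\lambda)=S_h(I-f)(\lambda)+o_P(\delta).\tag{4.18}$$
*The limit law (1.2) holds if and only if $h/N\to0$.*

**Proof.** Suppose $h/N\ge c$ along a subsequence. Since $x_h\ge0$, and $\bar x_h$ is bounded by Proposition 3.1, the left side of (1.2) is bounded below along it. So (1.2) fails.

Now let $h/N\to0$. It suffices to prove (4.18). By Theorem 4.2 and passage to subsequences, we may assume (4.5). By scaling, we may assume $f(\lambda)=1$.

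Let $\Omega'=\Omega\cap\{\|I-w\|_\infty\le N^{-2/5}\}$, so that $\mathbb P(\Omega')\to1$. On $\Omega$, (4.7) gives $\|p\|_2^2\le CN^{1/10}\|p\|_w^2$ for $p\in\mathcal P_N$. On $\Omega'$ we therefore have $\|p\|_I^2=(1+O(N^{-1/4}))\|p\|_w^2$. Let a superscript $I$ mark quantities for the weight $I$. Inverting the Gram matrices, we get for $k\le N$
$$|K_k^I(\zeta,\zeta')-K_k(\zeta,\zeta')|\le CN^{-1/4}\big(K_k(\zeta)K_k(\zeta')\big)^{1/2}.\tag{4.19}$$

Apply (3.2) to the weight $I$, at the point (4.6) with $R=1/\delta$. By (4.1), $\Pi_h(w-f)(\lambda)=O_P(\delta)$, and twice its real part is $S_h(w-f)(\lambda)+O_P(N^{-1/2})$. So Lemma 4.4(b), (4.10) and (4.19) give
$$x_h(\lambda)=\big(1+S_h(w-f)(\lambda)+O_P(\delta^{3/2})\big)e^{2\vartheta},\tag{4.20}$$
where
$$|\vartheta|\le\operatorname{artanh}|b_h^I(0)|+\int_{1/(\delta h)}^\infty\Delta_h^I(e^{-y+i\lambda})\,\frac{dy}{2\sinh y}.$$
By (3.3) and (4.19), on $\Omega'$ and for any $1\le m<h$,
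$$\Delta_h^I(e^{-y+i\lambda})\le C\Big(e^{-my/2}+\min\{Q_m(e^{-y+i\lambda}),1\}^{1/2}+N^{-1/8}\Big).\tag{4.21}$$
We bound the expectation of the integral on $\Omega'$ in three ranges of $R=hy$. In the first two we take $m$ from (4.6), so that $my\ge\sqrt R$, and use $dy/\sinh y\le dR/R$.

For $\delta^{-1}\le R\le\delta^{-80}$, Lemma 4.4(a) bounds the contribution by $C(\delta^{5/4}+\delta^2\log(1/\delta))$.

For $\delta^{-80}\le R\le N^{1/40}$, Proposition 4.6 applies because $\lambda$ is fixed. The contribution is at most $C\int_{\delta^{-80}}^\infty R^{-1/40}\,dR/R\le C\delta^2$.

For $R\ge N^{1/40}$ we use Lemma 3.3. Let $r_0$ and $m_0$ be the values in (4.6) for $R_0=N^{1/400}$, and take $m=\lfloor m_0/2\rfloor$.

On $\Omega$ we have $cN^{-1/2}\le K_k\le CN^{11/10}$ throughout the disc for $1\le k\le N$. Hence $Q_{m_0}\le C\min\{Q_{m_0},1\}\log N$. Proposition 4.6 applies at $r_0e^{it}$ whenever $|\sin t|\ge R_0^6/N$. Seen from a point $\zeta$ with $|\zeta|\le\exp(-N^{1/40}/h)$, the remaining arcs have harmonic measure at most $CR_0^6N^{-1/40}=CN^{-1/100}$. For all such $\zeta$, Lemma 3.3 gives
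$$E[Q_m(\zeta);\Omega]\le C\,(R_0^{-1/20}+N^{-1/100})\log N\le CN^{-c}.$$
By (4.21), this range contributes $O(N^{-c}\log N)$. Taking $\zeta=0$ and using (3.3) and (4.19), we also get $|b_h^I(0)|=O_P(N^{-c})$.

Thus $\vartheta=O_P(\delta^{5/4})$. Insert this in (4.20), and use (4.4) and $\|\bar x_h-f\|_\infty\le Ch^{-1}\log h$. This proves (4.18). □

**Remarks.** 1) In both theorems $\bar x_h$ may be replaced by $f$ in (1.2) whenever the bias is $o(\delta)$. By Proposition 3.1 this is automatic once $h^3/(N\log^2N)\to\infty$. Hence the usual pointwise confidence intervals based on the Yule–Walker estimate are asymptotically valid for every such $h=o(N)$.

2) If $h\log^9h/N\to0$, the remainder in Theorem 4.2 is $o_P(\delta/\sqrt{\log h})$. Extreme value limits for the maximal deviation of the truncated periodogram (cf. [11]) then carry over to every admitted entropy, whenever their own hypotheses hold.

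3) Theorem 4.7 concerns the solution of $(P_h)$ for a series with known mean. We make no claim for the least squares fit or for Burg's recursive algorithm, which are different estimates.

## Conclusion

For linear processes satisfying (1.1) and $h\to\infty$, the Burg entropy estimate obeys the classical normal law exactly when $h=o(N)$. Under the stronger condition $h\log^8h=o(N)$, the Fisher, Boltzmann–Shannon and Burg estimates have the same leading random error, uniformly in the frequency. Our removal of the logarithm relies on orthogonal polynomials, and we have not removed it for the other entropies.
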